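# The Cost of Determinism in Markov Models with Hidden State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic deterministic finite automata (PDFAs) are often learned in place of Hidden Markov Models (HMMs). The justification for this has two gaps: the known bound on the size of an approximating PDFA ignores the hidden states, and the guarantees for state merging assume a deterministic target. We address both in the $L_\infty$ distance. A model with $n$ states is $\varepsilon$-close to a PDFA with $n/\varepsilon$ states, however long its strings are, and this order is optimal. If the expected length is $L$ and at most $r$ hidden states are possible at a time, the worst-case size is $\Theta(\varepsilon^{-1}\min\{1,\varepsilon L\}^{1/r})$ for fixed $3\le r<n$. State merging with tolerance $\tau$ has error $O(\sqrt\tau)$ on every target if frequent candidates are treated first, and worst-case error $\Theta(\sqrt{n\tau})$ if the order is arbitrary. With a weighted test, it learns a PDFA whose size has the optimal exponent $1-1/n$.

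## 1 Introduction

An HMM describes a process through states that cannot be observed. In a PDFA the observations determine the state, which makes the model easier to track and to learn. Gavaldà, Keller, Pineau and Precup (2006) therefore proposed to learn HMMs by fitting PDFAs. In this paper we ask what the substitution costs, in states and in accuracy.

The first cost is size. Gavaldà et al. show that a model with expected string length $L$ is $\varepsilon$-close in $L_\infty$ to a PDFA with $L/\varepsilon^2$ states. They point out that their construction need not reflect the structure of the model. We show that this structure decides the answer. With $n$ hidden states, $n/\varepsilon$ states always suffice. For fixed $n\ge3$ and fixed $L$, the worst case is exactly of order $\varepsilon^{-(1-1/n)}$. More generally, the exponent depends on how many hidden states can be confused with one another.

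The second cost is accuracy. Their algorithm merges states whose suffix distributions are close. Its analysis assumes that the target is a PDFA with well separated states, so that every merge is correct. On an HMM, almost every merge is slightly wrong, and one string can pass through arbitrarily many merges. We show that the errors do accumulate, but only to the square root of the tolerance. This requires omitting one update from the algorithm, and we show that the omission is necessary.

The proofs share one idea. Cutting probable strings and splicing the pieces produces other strings, whose probabilities must add up to at most one.

## 2 Background

Let $\Sigma$ be a finite alphabet and $\lambda$ the empty string. For a distribution $P$ on $\Sigma^*$, the *residual* of a prefix $u$ of positive probability is $P_u(v)=P(uv)/P(u\Sigma^*)$. The *expected length* counts the end marker, so it equals $\sum_uP(u\Sigma^*)$. The *rank* of $P$ is the rank of the matrix $(P(uv))_{u,v}$. We call $Q$ *$\varepsilon$-close* to $P$ if $\|P-Q\|_\infty\le\varepsilon$, where $0<\varepsilon\le1$.

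A *probabilistic nondeterministic finite automaton* (PNFA) with $n$ states has an initial distribution $\alpha$, nonnegative $n\times n$ matrices $A_\sigma$, and stopping probabilities $\omega$, with $\sum_\sigma A_\sigma\mathbf 1+\omega=\mathbf 1$. We assume that it stops almost surely from every state. An HMM with an end marker is a special case.

Let $A_v$ be the product of the matrices along $v$. For a nonnegative row vector $x$, define
$$P_x(v)=xA_v\omega,\qquad |x|=x\mathbf 1=\sum_vP_x(v),\qquad \pi(x)=\max_vP_x(v).$$
We call $|x|$ the *mass* and $\pi(x)$ the *peak* of $x$. The peak is monotone in $x$, and $\pi(xA_v)\le\pi(x)$. If $\pi_q$ is the peak of the unit vector of state $q$, then
$$\max_q x_q\pi_q\le\pi(x)\le\sum_qx_q\pi_q.\tag{1}$$

The PNFA generates $P=P_\alpha$, which has rank at most $n$. Its *width* is the largest number of nonzero entries in any vector $\alpha A_u$.

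A *PDFA* has an initial state, deterministic transitions $T(s,\sigma)$, emission probabilities $O(s,\sigma)$ and stopping probabilities. As in the approximation theorem of Gavaldà et al., its total mass may be less than one. Our lower bounds hold for this wider class.

The PDFAs built in Section 3 are acyclic, and one with $M$ states can be completed to a proper distribution using $2M+1$ states. To do so, copy one path that leaves the automaton, and send the missing mass along it into a loop with a tiny stopping probability. The added error is arbitrarily small.

## 3 The size of an approximating PDFA

We use a standard fact about a nonnegative square matrix of rank at most $n$. If its row sums, or its column sums, are all at most $c$, then its trace is at most $nc$. Indeed, it has at most $n$ nonzero eigenvalues, each of modulus at most $c$.

**Lemma 1.** *If $f:\Sigma^*\to[0,\infty)$ is summable and has rank at most $n$, then $\sum_u\max_vf(uv)\le n\sum_wf(w)$.*

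*Proof.* Take finitely many distinct prefixes $u_i$, with maximizing suffixes $v_i$. Each column of the matrix $(f(u_iv_j))$ lists values of $f$ on distinct strings, so its sum is at most $\sum_wf(w)$. Apply the trace bound. ∎

**Theorem 1.** *Every distribution of rank at most $n$ is $\varepsilon$-close to a PDFA with at most $n/\varepsilon$ states. For all $n\ge2$ and $\varepsilon\le1/200$, some PNFA with at most $n$ states over one letter requires at least $n/(300\varepsilon)$ states.*

*Proof.* By Lemma 1, the strings of probability at least $\varepsilon$ have at most $n/\varepsilon$ prefixes altogether. Give the tree of these prefixes the conditional probabilities of $P$. The resulting PDFA agrees with $P$ on the tree and vanishes elsewhere. If the tree is empty, one state suffices.

For the lower bound, let $h=\lfloor n/2\rfloor$, $J=\lfloor1/(12\varepsilon)\rfloor$ and $\eta=1/J$. Take two successive cycles of length $h$, each traversed a geometric number of times. They generate
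$$P(a^{hj})=(j+1)\eta^2(1-\eta)^j,\qquad j\ge0.\tag{2}$$
At $j=J-1$ this is at least $\eta/e$.

In a PDFA with $M$ states, deleting a loop from a string cannot lower its probability. Hence, if the PDFA is $\varepsilon$-close to $P$, some string $w$ shorter than $M$ has $P(w)\ge\eta/e-2\varepsilon>\eta/5$. But $P(w)\le(M/h+1)\eta^2$. Therefore $M>h(J/5-1)\ge n/(300\varepsilon)$. ∎

The strings in (2) have length of order $n/\varepsilon$. When strings are shorter, one can do better than a tree.

**Theorem 2.** *Let a PNFA have $n$ states, expected length at most $L$, and width at most $r$, where $3\le r\le n$. Then it is $\varepsilon$-close to a PDFA with at most $130\,n^6\,\varepsilon^{-1}(\varepsilon L)^{1/r}$ states.*

The PDFA will track a rounded copy of $\alpha A_u$. Rounding after every letter would accumulate too much error, so we round only after suitable blocks of letters.

Put $\theta=1/(4n^2)$. Let $U$ be the set of strings $v$ for which some row of $A_v$ has sum at least $\theta$. This set is prefix-closed. From a fixed state, prefix-incomparable strings are disjoint events. So $U$ contains at most $n/\theta=4n^3$ pairwise incomparable strings.

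**Lemma 2.** *If $v_1,\dots,v_n\notin U$, then $\pi(xA_{v_1\cdots v_n})\le\pi(x)/4$ for every $x\ge0$.*

*Proof.* Fix a suffix $z$. Every hidden path emitting $v_1\cdots v_nz$ is in the same state at two of the $n+1$ block boundaries, say $i<j$. Each diagonal entry of $A_{v_{i+1}\cdots v_j}$ is below $\theta$. The paths with this repetition therefore have total weight at most
$$\theta\,P_x(v_1\cdots v_i\,v_{j+1}\cdots v_nz)\le\theta\,\pi(x).$$
There are at most $n^2$ pairs $i<j$. ∎

*Proof of Theorem 2.* Let $Z=(\varepsilon L)^{-1/r}$. If $Z<n^3$, the claim follows from Theorem 1. Otherwise let $K=3^J$ be the largest power of 3 not exceeding $Z/n^3$, and set
$$p=\frac{\varepsilon K}{5nr},\qquad p_j=4^{-j}p,\qquad K_j=3^{-j}K.$$

*Rounding.* Let $y\ge0$ be nonzero, with at most $r$ nonzero entries, and put $y^*=\max_qy_q\pi_q$. For $0\le j\le J$, define $[y]_j\le y$ by rounding each $y_q\pi_q$ down to a multiple of $y^*/K_j$. By (1),
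$$\pi(y-[y]_j)\le r\,\pi(y)/K_j.\tag{3}$$
Up to scale, $[y]_j$ is specified by a maximal coordinate and at most $r-1$ other coordinates with their rounded values. The rounded vectors thus lie on at most $R_j=n(nK_j)^{r-1}$ rays.

*Construction.* The PDFA is a sequence of layers, each a union of trees. Every state $s$ has a nonzero vector $x_s$ as its label. The top layer is the tree $\{\lambda\}\cup\{u:\pi(\alpha A_u)>p\}$, with labels $\alpha A_u$. It is followed by $n$ layers of level 0, then $n$ layers of level 1, and so on up to level $J$.

An *exit* of a layer is a pair $(s,\sigma)$, with $s$ in that layer, such that $s$ has no $\sigma$-child in its tree and $y=x_sA_\sigma\neq0$. A layer of level $j$ is built from the exits of the preceding layer as follows.

1. Replace each exit vector $y$ by $[y]_j$.
2. For each occupied ray, create a root labelled by the largest rounded vector $x$ on that ray.
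3. Send each exit to the root on its ray. Give this transition the *factor* $c\le1$ defined by $[y]_j=cx$.
4. Below the root labelled $x$, grow the tree $\{\lambda\}\cup\{v\in U:\pi(xA_v)>p_{j+1}\}$, with labels $xA_v$.

Tree edges have factor 1. Exits of the last layer are left undefined.

A transition from $s$ to $s'$ on $\sigma$ with factor $c$ satisfies $cx_{s'}\le x_sA_\sigma$. Give it probability $c|x_{s'}|/|x_s|$, and let $s$ stop with probability $x_s\omega/|x_s|$. These probabilities sum to at most one. A string ending in $s$ then has probability $x_s\omega$ times the product of the factors on its path.

By step 2, each state $s$ is reached by a string $u_s$ whose factors all equal 1. It satisfies $x_s\le\alpha A_{u_s}$. Thus all labels and exit vectors have at most $r$ nonzero entries, as the rounding requires. Distinct states have distinct strings $u_s$, so
$$\sum_s|x_s|\le L.\tag{4}$$

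*Decay of peaks.* We claim that exit vectors entering a layer of level $j$ have peak at most $p_j$, and that those leaving the last layer have peak at most $p_{J+1}$. Peaks do not increase along transitions of factor 1, so the claim holds for $j=0$.

Assume it for level $j$, and take an exit $(s,\sigma)$ of the last layer of that level. The string $u_s\sigma$ crosses the $n$ layers of the level in blocks $v_1,\dots,v_n$. Its exit vector is at most $xA_{v_1\cdots v_n}$, where $x$ is a root label with $\pi(x)\le p_j$. Each block ends either outside $U$ or with peak at most $p_{j+1}$. If the second case occurs for some block, we are done. Otherwise Lemma 2 gives the same bound.

*Error.* Fix $w$. While reading it, consider the quantity $CP_{x_s}(v)$, where $s$ is the current state, $v$ the unread suffix, and $C\le1$ the product of the factors so far. Set it to zero after an undefined transition. It starts at $P(w)$ and ends at the probability $Q(w)$ assigned by the PDFA.

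Tree edges leave this quantity unchanged. By (3), entering a layer of level $j$ lowers it by at most $rp_j/K_j$. Leaving the last layer lowers it by at most $p_{J+1}\le p/K$. Hence
$$0\le P(w)-Q(w)\le\frac{nrp}{K}\sum_{j\ge0}(3/4)^j+\frac pK\le\varepsilon.$$

*Size.* By Lemma 1, the top layer has at most $1+n/p$ states.

Consider a tree of level $j$ and depth $\ell$. It has at most $4n^3$ leaves, hence at most $1+4n^3\ell$ states. On a longest branch, take the $d$-th node from the end, where $d\le\ell$. It has $d$ descendants, counting itself, with peak above $p_{j+1}$. By Lemma 1 its mass is at least $dp_{j+1}/n$. The masses on this branch therefore sum to at least $\ell^2p_{j+1}/(2n)$.

By (4), the depths of the trees in one layer satisfy $\sum\ell^2\le8nL4^j/p$. Since $r\ge3$, the layer has at most $R_j\le9^{-j}R_0$ trees. The Cauchy–Schwarz inequality gives
$$\sum\ell\le(2/3)^j\sqrt{8nLR_0/p}.$$
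Summing over the layers and using $2\sqrt{ab}\le a+b$, the number of states is at most
$$1+\frac np+\frac98nR_0+12n^4\sqrt{8nLR_0/p}\;\le\;\frac{2n}p+291\,n^8LR_0.$$
Finally, $K>Z/(3n^3)$, $R_0\le n^{-3}Z^{r-1}$ and $LZ^{r-1}=1/(\varepsilon Z)$. The total is at most $(30r+291)n^5/(\varepsilon Z)\le130n^6/(\varepsilon Z)$. ∎

If $L$ bounds the expected length from every state, then each tree below the top layer has at most $|U|\le4n^3L$ nodes. The count becomes $1+n/p+6n^4LR_0$, and the bound of Theorem 2 then holds for $r=2$ as well.

The next result shows that the exponents are optimal, with no logarithmic gap.

**Theorem 3.** *Fix $r\ge2$ and $n\ge2$, and let $\varepsilon$ be sufficiently small in terms of them.*

1. *For every $L\ge6$, some PNFA with $r+1$ states, width $r$ and expected length at most $L$ requires $\Omega(\varepsilon^{-1}\min\{1,\varepsilon L\}^{1/r})$ PDFA states.*
2. *Some PNFA with $n$ states and expected length 3 requires $\Omega(\varepsilon^{-(1-1/n)})$ PDFA states.*
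3. *For every $\kappa<1-1/n$, there is a single $n$-state PNFA that requires $\Omega(\varepsilon^{-\kappa})$ PDFA states as $\varepsilon\to0$.*

*In parts 1 and 2 the alphabet may depend on $\varepsilon$. The length bounds hold from every state.*

*Proof.* Suppose that $u$ and $u'$ reach the same state of an $\varepsilon$-close PDFA. Then $Q(uv)Q(u'v')=Q(uv')Q(u'v)$. If the four corresponding values of $P$ are at least $\rho\ge2\varepsilon$, it follows that
$$\left|\ln\frac{P(uv)P(u'v')}{P(uv')P(u'v)}\right|\le\frac{8\varepsilon}\rho.\tag{5}$$

*Part 1.* Put $\varepsilon'=10^4r\varepsilon\le1$, $\ell=\min\{L/6,1/\varepsilon'\}$ and $K=\lfloor(\varepsilon'\ell)^{-1/r}\rfloor$. The machine has an initial state $0$ and states $1,\dots,r$.

State 0 stops with probability $1/2$. Otherwise it emits a uniform letter $c_k$, with $k\in\{0,\dots,K-1\}^{r-1}$. It then moves to $i$ with probability proportional to $e^{k_i/K}$, where $k_r=0$.

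State $i$ emits $a$ and stays with probability $z_i$. Otherwise it emits $d_i$ and returns to 0. We take $z_1=e^{-(1+1/(4K))/\ell}$, and $z_i=e^{-1/\ell}$ for $i>1$. Since $1-z_i\ge1/(2\ell)$, the expected length from any state is at most $6\ell$.

For $t\le2\ell$ we have $P(c_ka^td_i)\ge\rho=1/(300rK^{r-1}\ell)$, and $8\varepsilon/\rho<1/(4K)$. Moreover,
$$\ln\frac{P(c_ka^td_i)}{P(c_ka^td_r)}=\frac{k_i}K-\mathbf 1_{i=1}\frac t{4K\ell}+\ln\frac{1-z_i}{1-z_r}.$$
Let $t,t'\le2\ell$. By (5), the prefixes $c_ka^t$ and $c_{k'}a^{t'}$ reach different states if $k\ne k'$, or if $k=k'$ and $|t-t'|\ge\ell$.

Now suppose that $c_ka^t$ and $c_ka^{t'}$ reach the same state, with $t<t'\le\ell$. Then so does $c_ka^{t+j(t'-t)}$ for every $j\ge0$. The least $j$ with $j(t'-t)\ge\ell$ gives an exponent at most $2\ell$, a contradiction. The PDFA therefore has at least $K^{r-1}\ell\ge2^{-r}(\varepsilon'\ell)^{1/r}/\varepsilon'$ states.

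*Parts 2 and 3.* Let $b\ge2$ be an integer. For $y\in[0,1]^{n-1}$, let $x(y)$ be the distribution on $n$ states with $x_i=(1+y_i)/(2n)$ for $i<n$. The machine starts from $x(0)$. State $i$ takes each of three actions with probability $1/3$:

- It stops.
- It emits $d_i$ and stays.
- It emits a uniform letter $c_k$, with $k\in\{0,\dots,b-1\}^{n-1}$. It then stays with probability $1/b$, and otherwise draws a new state from $x(k/(b-1))$.

Reading $c_k$ changes the belief from $x(y)$ to $x((y+k)/b)$. The strings $u$ made of $h$ such letters therefore give $b^{h(n-1)}$ distinct points $y$, on a grid of spacing $b^{-h}$. We have
$$P(ud_i)=(3b^{n-1})^{-h}x_i/9\;\ge\;\rho=(3b^{n-1})^{-h}/(18n).$$

Any two of these beliefs, suitably ordered, have coordinates with $x_i/x_i'\ge1+b^{-h}/2$ and $x_j<x'_j$. With suffixes $d_i$ and $d_j$, the left side of (5) is at least $b^{-h}/4$. So $b^{h(n-1)}$ states are needed whenever $\varepsilon<(3b^n)^{-h}/(576n)$.

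Taking $h=1$ and the largest admissible $b$ gives part 2. Fixing $b$ and taking the largest admissible $h$ gives the exponent $\ln(b^{n-1})/\ln(3b^n)$. This tends to $1-1/n$ as $b$ grows, which proves part 3. ∎

## 4 A state-merging algorithm

The construction above uses the parameters of the model. We now turn to the batch algorithm of Gavaldà et al., which sees only data.

Its input is a distribution $E$, normally the empirical distribution of a sample, together with a tolerance $\tau>0$ and a largeness threshold $\beta\ge0$. Write $m(u)=E(u\Sigma^*)$. Safe states are prefixes, and candidates are their one-letter extensions. A candidate $u$ is *large* if $m(u)$ is positive and at least $\beta$. It may be merged with a safe state $s$ when
$$\text{(plain test)}\qquad\|E_u-E_s\|_\infty\le\tau.$$
This is the original test, with $\tau$ in place of their $\mu/2$. We also consider a test that asks less of rare candidates:
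$$\text{(weighted test)}\qquad m(u)\,\|E_u-E_s\|_\infty\le\tau.$$

**Table 1.** State merging

```
S = {λ}
While some large candidate is unprocessed
    Choose one, u = sσ with s in S
    If some s' in S passes the test with u
        T(s,σ) = s'                              MERGING
    Else
        Add u to S and set T(s,σ) = u            PROMOTING
For each s in S
    O(s,σ) = m(sσ)/m(s); stop with probability E(s)/m(s)
Define the remaining transitions arbitrarily
```

The original algorithm also pools the suffixes of a merged candidate with those of its safe state. Table 1 omits this update and uses no smoothing.

The order of the candidates is left open by Gavaldà et al. In the *largest-first* order, used for instance by Castro and Gavaldà (2008), a candidate of maximal $m(u)$ is always chosen.

## 5 Analysis

Let $Q(w)$ be the probability of $w=\sigma_1\cdots\sigma_k$ in the output. We follow $w$ through the automaton. After $t$ letters, let $s_t$ be the state, $o_t$ the product of the emission probabilities used, and $v_t$ the unread suffix. Put $u_t=s_{t-1}\sigma_t$ and
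$$g_t=o_tE_{s_t}(v_t).$$
Then $g_0=E(w)$ and $g_k=Q(w)$. Let $t^*$ be the largest $t\le k$ such that $u_1,\dots,u_t$ were all processed. For $1\le t\le t^*$,
$$g_{t-1}=o_tE_{u_t}(v_t).\tag{6}$$
Up to time $t^*$, then, $g_t$ changes only at merged candidates.

**Theorem 4.** *For every input distribution $E$ and $\beta>0$, largest-first merging with either test gives*
$$\|Q-E\|_\infty\le\sqrt{2\tau}+\tau+\beta.$$

*Proof.* A new candidate has no more mass than its parent, so candidates are processed in order of nonincreasing mass. Hence $m(u_t)\le m(s_t)$ for $t\le t^*$. Since $o_t=o_{t-1}m(u_t)/m(s_{t-1})$, induction gives
$$o_t\le m(u_t)\le m(s_t),\qquad 1\le t\le t^*.\tag{7}$$
If $t^*<k$, then both $g_{t^*}$ and $Q(w)$ are at most $m(u_{t^*+1})<\beta$. So in all cases $|Q(w)-g_{t^*}|\le\beta$.

Call $t\le t^*$ a *merge time* if $u_t$ was merged. At such a time, (6) and (7) give
$$|g_t-g_{t-1}|\le\tau,\qquad g_{t-1}\le E(u_tv_t).$$
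No merged candidate is a proper prefix of another, and the suffixes $v_t$ have different lengths. The strings $u_tv_t$ at merge times are therefore distinct. Consequently the sum of $g_{t-1}$ over all merge times is at most 1.

Let $\phi(z)=\max\{z-\tau,0\}^2$. Between $g_{t-1}$ and $g_t$ we have $0\le\phi'\le2g_{t-1}$. Summing over the merge times gives $|\phi(g_{t^*})-\phi(g_0)|\le2\tau$. Since $|a-b|^2\le|a^2-b^2|$ for $a,b\ge0$, we obtain $|g_{t^*}-g_0|\le\sqrt{2\tau}+\tau$. ∎

This bound assumes nothing about the source of the data. In other orders (7) can fail. The rank of the target then controls the error, at least when data are unlimited.

**Theorem 5.** *Let $E=P$ have rank at most $n$, and let $\beta=0$. With the plain test and any order, the algorithm terminates and $\|Q-P\|_\infty\le\sqrt{2n\tau}$.*

*Proof.* The residuals of safe states are more than $\tau$ apart and lie in a bounded finite-dimensional set. So there are finitely many safe states. Unprocessed candidates have mass zero, so $g_{t^*}=Q(w)$.

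The matrix $(P_{s_i}(v_j))_{0\le i,j\le t^*}$ has rank at most $n$ and row sums at most 1. The trace bound gives $\sum_{t\le t^*}g_t\le n$. By (6), consecutive terms differ by at most $\tau$. Hence
$$|Q(w)-P(w)|^2\le|g_{t^*}^2-g_0^2|\le\tau\sum_{t=1}^{t^*}(g_{t-1}+g_t)\le2n\tau.\qquad∎$$

Accuracy in $L_\infty$ alone could also be had from the tree of frequent sample strings. The purpose of merging is to obtain a smaller automaton. With the weighted test it reaches the exponent of Theorem 3, without knowing $n$.

**Theorem 6.** *Let $P$ have rank at most $n$ and expected length at most $L$. Let $H\ge1$ be an integer such that $P(w)\le\varepsilon/4$ whenever $|w|\ge H$. Run largest-first merging with the weighted test and $\tau=\beta=\varepsilon/(4H)$, on $N\ge128\tau^{-2}\ln(2/\delta)$ independent strings. With probability at least $1-\delta$, the output is $\varepsilon$-close to $P$ and has at most $44(LH/\varepsilon)^{1-1/n}$ states.*

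For a fixed HMM, lengths have an exponential tail, so $H=O(\log(1/\varepsilon))$. Up to logarithmic factors, the sample size is then $\varepsilon^{-2}$ and the output has $\varepsilon^{-(1-1/n)}$ states.

*Proof.* The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that an empirical distribution function deviates anywhere by more than $d$ with probability at most $2e^{-2Nd^2}$. Single strings and sets $u\Sigma^*$ are intervals in the lexicographic order. So with probability at least $1-\delta$, all their probabilities are estimated within $\gamma=\tau/8$. Assume that this holds.

*Error.* If $|w|\le H$, the step bounds in the proof of Theorem 4 give $|Q(w)-P(w)|\le\gamma+H\tau+\beta\le\varepsilon$.

If $|w|>H$, take $t=\min\{t^*,|w|-H\}$. By (7), $g_t\le E(s_tv_t)\le\varepsilon/4+\gamma$. Thus $Q(w)\le\varepsilon/4+\gamma+H\tau+\beta\le\varepsilon$. Also $P(w)\le\varepsilon/4$, so the error is again at most $\varepsilon$.

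*Size.* Every safe state satisfies $m(s)\|E_s-P_s\|_\infty\le2\gamma$. If $s'$ was promoted after $s$ became safe, then $m(s')\le m(s)$ and the test between them failed. Hence
$$m(s')\,\|P_s-P_{s'}\|_\infty>\tau-4\gamma=\tau/2.$$

Let $z\ge\tau$. The safe states with $m(s)<z$ have true residuals more than $\tau/(2z)$ apart. These residuals lie in a set of diameter at most 1 and affine dimension at most $n-1$. By the volume bound for packings, there are at most $(1+4z/\tau)^{n-1}\le(5z/\tau)^{n-1}$ of them.

The safe states with $m(s)\ge z$ have true prefix probability at least $z/2$. So there are at most $2L/z$ of them.

Put $Y=(L/\tau)^{1/n}$. If $Y\ge5$, the choice $z=\tau Y/5$ gives at most $11Y^{n-1}$ states. If $Y<5$, we use that every safe state has $m(s)\ge\tau$, which gives at most $2L/\tau\le10Y^{n-1}$ states. ∎

## 6 Illustration

Three small machines show the limits of Theorems 4 and 5. In each case the algorithm receives the exact target, so no error is due to sampling.

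*The square root is necessary.* Take the two-state machine (2) with $h=1$ and $\eta=1/\lceil\tau^{-1/2}\rceil$. A direct calculation gives
$$P_a(a^t)-P(a^t)=\frac{\eta^2(1-\eta)^t\,(1-(t+1)\eta)}{1+\eta},$$
which has absolute value at most $\eta^2\le\tau$. The first candidate is therefore merged with the root. The output gives every string probability at most $\eta^2$. Its error is at least $\eta/e-\eta^2=(1/e-o(1))\sqrt\tau$.

*Breadth-first order loses a factor $\sqrt n$.* Let $n\ge3$ and $h=\lfloor(n-1)/2\rfloor$. Suppose that $\tau<1/144$ and $h\tau\le1$. Put $J=\lceil(h\tau)^{-1/2}\rceil$ and $\eta=1/J$.

The initial state emits a letter $c_i$, with $i\in\mathbb Z_h$, and moves to a state $(i,0)$. All these letters have positive probability, and $c_0$ has probability at least $1/2$. Each later step emits $a$ and increases $i$ by one. In that step the second coordinate changes from 0 to 1 with probability $\eta/h$, and it never changes back. Only the state $(0,1)$ can stop, which it does with probability $\eta$.

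From $(i,0)$, the machine stops at a length below $2hJ$ with probability at least $(1-1/e)^2$. Only $2J$ of these lengths are possible, so the residual of $c_i$ gives some string probability above $\eta/6>\tau$. The residuals of $\lambda,c_0,\dots,c_{h-1}$ have disjoint supports. With the plain test, breadth-first order therefore promotes every $c_i$.

The residual of $c_ia$ is within $(\eta/h)\eta\le\tau$ of that of $c_{i+1}$, so every $c_ia$ is merged. No safe state can stop, and thus $Q=0$. The error is at least $\eta/12\ge\sqrt{h\tau}/24$, which matches Theorem 5.

*Pooling causes constant error.* Let $B$ be a geometric run of the letter $b$, with stopping probability at most $\tau<0.3$. Let the target emit $ca$, $cbB$, $da$ and $dabB$ with probabilities $0.3$, $0.3$, $0.2$ and $0.2$.

With the plain test in largest-first order, $c$ is promoted and $d$ is merged with it. Pooling their suffixes raises $O(c,a)$ from $0.5$ to $0.7$. The original batch procedure does not pass the pooled suffixes on to the child $ca$, which therefore still stops with probability one. So $Q(ca)=0.42$ while $P(ca)=0.3$, however small $\tau$ is.

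## 7 Discussion and future work

The closest result on size is the bound $L/\varepsilon^2$ of Gavaldà et al. (2006), whose tree we reuse in Theorem 1. Summing prefix probabilities already improves their count to $L/\varepsilon$.

De la Higuera and Oncina (2013) showed that a string of probability $\varepsilon$ in an $n$-state PNFA has length $O(n^2/\varepsilon)$. Their argument removes loops, as Lemma 2 does. Norris, Peres and Zhai (2017) proved that an $n$-state chain first hits a given state at a time $t>n$ with probability at most $n/t$. This improves the length to $O(n/\varepsilon)$ and gives a tree of size $O(n/\varepsilon^2)$. Lemma 1 treats all branches at once and saves the remaining factor $1/\varepsilon$. It uses only rank, so it also covers distributions given by observable operator models.

Quantizing beliefs is a familiar idea (Marzen and Crutchfield, 2017; Saldi et al., 2017). So is identifying proportional vectors in weighted determinization (Mohri, 1997). Feng and Meng (2026) study the size of deterministic generators over a finite horizon. To our knowledge, none of these works gives the exponents of Theorems 2 and 3.

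PAC guarantees for state merging are stated for deterministic targets with separated states (Clark and Thollard, 2004; Palmer and Goldberg, 2007; Castro and Gavaldà, 2008). Recent stability results for reconstructing such machines make similar assumptions (Wieczyński, 2026). Those results give stronger conclusions than closeness in $L_\infty$, which says little about a distribution with no probable strings. Theorems 4–6 use this weaker distance but need neither assumption.

Two questions remain. When the width equals $n$ and $L$ grows with $1/\varepsilon$, Theorem 2 is matched by a machine with one extra state, but we have not determined the exact joint rate for $n$ states. Also, Theorem 6 reaches the optimal exponent of $\varepsilon$ from data, but not the dependence on $L$ and $r$ that Theorem 2 achieves from the model.

## Appendix A: Building the tree of probable strings

A search pruned only by length and prefix probability has a worst-case bound quadratic in $1/\varepsilon$. The tree of Theorem 1 can be found in time linear in $1/\varepsilon$.

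*Claim.* Given an $n$-state PNFA, the prefix tree of all strings of probability at least $\varepsilon$ can be built in $O(|\Sigma|n^3/\varepsilon)$ arithmetic operations.

*Proof.* By Lemma 1, these strings are shorter than $n/\varepsilon$. Let $A=\sum_\sigma A_\sigma$, and compute the vector $h$ with entries $h_q=\max_{\ell<n/\varepsilon}(A^\ell\omega)_q$. Let $\ell_q$ attain this maximum. Explore the prefix tree, expanding $u$ only if $\alpha A_uh\ge\varepsilon$. Every prefix of a required string passes this test. Moreover,
$$\sum_u\alpha A_uh\le\sum_q\sum_u\alpha A_uA^{\ell_q}\omega=\sum_qP(\{w:|w|\ge\ell_q\})\le n.$$
So at most $n/\varepsilon$ prefixes are expanded, each at cost $O(|\Sigma|n^2)$. A final pass removes the branches that contain no required string. ∎
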